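# LET THE TEACHERS BID: THE POWER AND LIMITS OF LOCAL AGGREGATION IN PREDICTION-POWERED LEARNING

Claude

*Autonomous unpublished manuscript*

## ABSTRACT

Prediction-powered learning uses teacher predictions to reduce gradient variance without adding bias. With several teachers, the best mixture changes from input to input, and their confidence scores lie on unrelated scales. We study when the locally best mixture can be learned efficiently. We give an online algorithm that uses only the order of each teacher's scores and takes near-linear time in the number of teachers. It matches the guarantee of an oracle that knows how every teacher's error bound depends on its confidence, whether that oracle routes to one teacher or pools by inverse variance. Its label overhead is optimal up to logarithms. Assuming local pseudorandom generators exist, we also prove two limits. The algorithm's $T^{2/3}$ regret has the best exponent achievable in polynomial time, although $\sqrt T$ is statistically possible. For covariance bounds with off-diagonal terms, efficient learners can fail to remove any variance while the oracle removes all of it, even if those terms are known.

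## 1 INTRODUCTION

Anonymous (2027) ask where each of $K$ imperfect teachers should be trusted and how they should be combined. Their estimator, CM-PP, multiplies each teacher's correction by a confidence score and learns one global weight vector. The scores need no calibration for the estimator to be unbiased.

Low variance requires more. A global weight cannot express that a teacher should dominate when it is the only confident one, yield to a better teacher, and share with an equal one. Even with $K$ perfect teachers on disjoint regions, CM-PP removes only an $O(1/K)$ fraction of the variance (Section 5). Learning local weights means learning how all the confidence scales compare. This is a nonconvex problem over exponentially many confidence patterns.

We introduce local prediction-powered correction (L-PP). Each teacher learns how much weight to offer at each *price*, meaning each tolerated error level. On every input, the algorithm finds a price at which the offers sum to one.

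**Our contributions.**

- **Local aggregation without calibration.** One algorithm is within a factor $1+\alpha$ of the guarantees of calibrated routing and calibrated inverse-variance pooling. It is within $2(1+\alpha)$ of every separable convex error bound (Theorem 4.2). It need not know which bound holds.
- **Convergence at the local variance.** We obtain a nonconvex convergence rate governed by the average of the per-input optima (Theorem 5.2). The label overhead is optimal up to logarithms (Proposition 6.1).
- **A tight computational gap.** The optimal polynomial-time regret exponent for routing is $2/3$, while unrestricted learners achieve $1/2$ (Theorem 6.3).
- **A barrier for local covariance awareness.** Confidence and covariance bounds can each be exploited efficiently. Exploiting both locally is hard to within any factor (Theorem 6.4).

The two computational lower bounds rest on Assumption 6.2. No other result uses it.

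## 2 RELATED WORK

**Prediction-powered inference and learning.** Angelopoulos et al. (2023) introduced the framework. Shoham et al. (2025) tune one teacher's weight online, and Anonymous (2027) extend this to several gated teachers. Cowen-Breen et al. (2026) and van der Laan & van der Laan (2026) combine predictors with global coefficients. Brawand et al. (2026) route inputs among enumerated subsets of predictors, with asymptotic guarantees that assume the fitted routing converges. These works do not give finite-sample guarantees for learning local weights from uncalibrated scores.

**Specialists and sleeping experts.** Specialist algorithms control a regret in which each round is weighted by the comparator's confidence (Freund et al., 1997). Unweighted regret against a ranking is efficiently achievable with i.i.d. losses (Kleinberg et al., 2010) or i.i.d. availability (Kanade et al., 2009). In general it is as hard as learning DNF formulas (Kanade & Steinke, 2014), and the general efficient algorithm of Emamjomeh-Zadeh et al. (2021) loses a factor $K$. We allow adversarial confidences and require only upper bounds on conditional errors. This is a semi-random model in the spirit of Massart noise (Chen et al., 2020). An early offline relative of our routing problem is the learning of probabilistic decision lists (Kearns & Schapire, 1994).

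**Techniques.** Keeping one learner per forecast level and interpolating between adjacent levels comes from deterministic calibration and multicalibration (Kakade & Foster, 2008; Hébert-Johnson et al., 2018). Our scores use the ambiguity decomposition of Krogh & Vedelsby (1995). Mixtures of thresholds appear in online isotonic regression (Kotłowski et al., 2016). Our lower bounds follow Daniely & Vardi (2021) in using local generators. They adapt the disjunction encoding of Kanade & Steinke (2014) and the connectivity span program of Karchmer & Wigderson (1993). Hazan et al. (2015) study a missing-data problem related to Theorem 6.4, with cost exponential in a conditioning parameter.

## 3 PROBLEM SETUP

We minimize $\mathcal L(w)=\mathbb E\,\ell(w;x,y)$ using labeled and unlabeled samples with a common input marginal. Gradients of $\ell$ have norm at most $G$.

### 3.1 Teacher and Confidence Signals

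Teacher $j\in[K]$ supplies a gradient $h_j(w,x)=\nabla\ell(w;x,f_j(x))$, or $h_j=0$ if it abstains. It also supplies a confidence $c_j(x)\in[m]$. Only the order of these levels matters. Our bounds depend on $\log m$, so the levels can be floating-point numbers. The normalized error is $e_j=(\nabla\ell(w;x,y)-h_j(w,x))/(2G)$.

We first study aggregation as an online problem. In round $t=1,\dots,T$:

1. The learner sees $c_t\in[m]^K$, which may be chosen adversarially.
2. It chooses a probability vector $\lambda_t$.
3. It sees errors $e_{t,j}$ of norm at most $1$ and pays $\|r_t\|^2$, where $r_t=\sum_j\lambda_{t,j}e_{t,j}$.

Let $\mathbb E_t$ condition on the past and on $c_t$. For $u\ge0$, write
$$|u|=\sum_ju_j,\qquad Q_t(u)=\mathbb E_t\Big\|\sum_ju_je_{t,j}\Big\|^2 .$$

### 3.2 Assumptions

**Definition 3.1 (Local envelope).** Fix a nonempty set $\mathcal S$ of $s$ teachers. An *envelope on $\mathcal S$* is one of the following bounds. It must hold almost surely for all $t$ and all $u\ge0$ supported on $\mathcal S$ with $|u|\le1$.

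- **Routing:** $Q_t(u)\le\sum_ju_j\,\varepsilon_j(c_{t,j})$, where each $\varepsilon_j:[m]\to[0,1]$ is nonincreasing.
- **Pooling:** $Q_t(u)\le\varepsilon_0|u|^2+\sum_ju_j^2\,\varepsilon_j(c_{t,j})$, where $\varepsilon_0\ge0$ and each $\varepsilon_j:[m]\to(0,\infty]$ is nonincreasing. We take $0\cdot\infty=0$.
- **Separable:** $Q_t(u)\le\sum_j\Phi_j(c_{t,j},u_j)$. Each $\Phi_j(c,\cdot)$ is nonnegative, continuous and convex on $[0,1]$, and vanishes at $0$. For $u\ge u'$, the increment $\Phi_j(c,u)-\Phi_j(c,u')$ is nonincreasing in $c$.

The *local value* $v(c)$ is the minimum of the right side over $|u|=1$, capped at $1$.

The routing condition is equivalent to $\mathbb E_t\|e_{t,j}\|^2\le\varepsilon_j(c_{t,j})$ for $j\in\mathcal S$. It allows arbitrary correlations and has value $\min_j\varepsilon_j(c_j)$. Pooling allows shared label noise and has value $\varepsilon_0+(\sum_j1/\varepsilon_j(c_j))^{-1}$ before capping. It is the local form of the diagonal envelope of Anonymous (2027).

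The learner knows neither $\mathcal S$, nor the functions, nor the type of envelope. Teachers outside $\mathcal S$ are arbitrary. Errors may also lie anywhere below the envelope, so the envelope is generally not identifiable from data.

**Why we condition on all scores.** Definition 3.1 is stronger than a bound given each teacher's own score. Some strengthening is necessary. Suppose all teachers are confident and exact on half the inputs. Split the other half into $K$ equal parts, and on part $j$ let only teacher $j$ be confident and the label be a fair coin. Each teacher has error $O(1/K)$ when confident, and some teacher is always confident. Yet every predictor has constant error.

## 4 LOCALLY WEIGHTED PREDICTION-POWERED LEARNING

**Algorithm 1: L-PP aggregation**

**Require:** $\alpha\in(0,1]$ and $K,T\ge2$.

Set $\gamma=\alpha/100$, $J=\lceil\log T/\log(1+\gamma)\rceil$, and prices $\nu_k=(1+\gamma)^{k-J}$ for $0\le k\le J$. For each teacher $j$ and each $k\ge1$, keep a distribution $\pi_j^k$ over thresholds $\tau\in[m]\cup\{\infty\}$. Initially each finite threshold has mass $1/(Km)$, and $\infty$ has mass $1-1/K$.

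**For** $t=1,\dots,T$:

1. **Offer.** Let $\hat a_j^k=2\pi_j^k(\tau\le c_{t,j})$ for $k\ge1$, and let $\hat a^0=0$.
2. **Clear.** If $|\hat a^J|\ge1$, find by bisection a $k$ with $|\hat a^{k-1}|<1\le|\hat a^k|$. Choose the probability vector $q$ on $\{k-1,k\}$ for which $\lambda_t=q_{k-1}\hat a^{k-1}+q_k\hat a^k$ sums to one, and set $\bar\nu_t=\nu_k$. If $|\hat a^J|<1$, set $q_J=1$ and $\bar\nu_t=1$, and form $\lambda_t$ from $\hat a^J$ by giving the missing mass to teacher 1.
3. **Score.** Observe the errors and set $\psi_j^k=\|e_{t,j}\|^2-\|e_{t,j}-r_t\|^2-\nu_k$.
4. **Update.** For each $j$ and each $k\ge1$ with $q_k>0$, multiply $\pi_j^k(\tau)$ by $\exp(-2\gamma q_k\psi_j^k)$ for all $\tau\le c_{t,j}$. Renormalize.

A teacher is charged for its error, credited for disagreeing with the mixture, and paid the price. Bisection needs only a sign change, so the offers need not be monotone in $k$. With each $\pi_j^k$ stored in a segment tree, a round costs $O(K\log(m+1)\log J)$ arithmetic operations and $O(K)$ vector operations.

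**Error analysis.** The oracle's weight on one teacher depends on all $K$ scores. The next lemma replaces it by an offer that depends only on that teacher's score and the price. Let $\rho=1$ for routing and pooling envelopes, and $\rho=2$ for separable envelopes.

**Lemma 4.1.** *For every envelope there are offers $a_j(c,\nu)\in[0,1]$, nondecreasing in $c$ and zero for $j\notin\mathcal S$, with the following property. For every $\nu\in(0,1]$, the vector $a=(a_j(c_{t,j},\nu))_j$ satisfies*
$$\frac{Q_t(a)}{|a|}-\nu|a|\le\rho\,v(c_t)-\nu,\tag{1}$$
*where $0/0=0$.*

Inequality (1) holds at every price, including prices at which the oracle's offers do not sum to one. The learner therefore never has to find the oracle's price. It only needs low regret at the prices it uses, and this is a linear problem.

**Theorem 4.2 (Local oracle inequality).** *For every envelope on any set of $s$ teachers, Algorithm 1 satisfies*
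$$\mathbb E\sum_{t=1}^T\|r_t\|^2\le(1+\alpha)\,\rho\,\mathbb E\sum_{t=1}^Tv(c_t)+O\!\left(\frac{s\log(Km)\log T}{\alpha^2}\right).\tag{2}$$

Define $\mathrm{Reg}_T=\mathbb E\sum_t(\|r_t\|^2-v(c_t))$. For routing and pooling, taking $\alpha=\min\{1,(K\log(Km)\log T/T)^{1/3}\}$ gives
$$\mathrm{Reg}_T=O\big((K\log(Km)\log T)^{1/3}\,T^{2/3}\big).\tag{3}$$

**Effect of misspecification.** Suppose an envelope holds only after adding $\delta_t|u|^2$ to its right side, with $\delta_t\ge0$. Then (1) holds with an extra $s\delta_t$, and the same proof gives (2) with an extra $2s\sum_t\mathbb E\delta_t$.

## 5 CONVERGENCE RATES

At each iteration we draw $n$ fresh labeled examples and $N$ fresh unlabeled examples, where $n$ divides $N$. Split the unlabeled examples into equal blocks $U_1,\dots,U_n$. Run Algorithm 1 on the labeled examples one at a time, with $\alpha=1$ and horizon $nT$.

**Definition 5.1 (L-PP gradient).** Let $\lambda^{t,i}(c)$ be the weights that Steps 1–2 give on scores $c$ just before labeled example $i$ of iteration $t$. Put $h^{t,i}(x)=\sum_j\lambda^{t,i}_j(c(x))\,h_j(w_t,x)$ and
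$$g_t=\frac1n\sum_{i=1}^n\Big[\nabla\ell(w_t;x^i,y^i)-h^{t,i}(x^i)+\frac nN\sum_{\tilde x\in U_i}h^{t,i}(\tilde x)\Big].$$

**Theorem 5.2 (Convergence rate of L-PP).** *Let $\mathcal L$ be $\beta$-smooth, with $|\mathcal L|\le M$ and $\mathrm{Var}(\nabla\ell)\le\sigma^2$. Suppose one envelope on $s$ teachers holds conditionally on $c(x)$ for every $w$. Set $w_{t+1}=w_t-\eta_tg_t$ with $\eta_t=\sqrt{2M/\beta}\,(\sum_{t'\le t}\|g_{t'}\|^2)^{-1/2}$. Then $g_t$ is conditionally unbiased, and*
$$\frac1T\sum_{t=1}^T\mathbb E\|\nabla\mathcal L(w_t)\|^2=O\!\left(\sqrt{\frac{M\beta V_{\rm loc}}T}+\frac{M\beta}T+\frac{G\sqrt{M\beta\,s\log(Km)\log(nT)}}{nT}\right),$$
*where $V_{\rm loc}=\sigma^2/N+4G^2\,\mathbb Ev(c(x))/n$.*

**Comparison with global weights.** Averaging a pooling envelope with $\varepsilon_0=0$ gives a global diagonal envelope with entries $\mathbb E\varepsilon_j$. By concavity of the harmonic mean,
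$$\mathbb Ev\le\Big(\sum_j1/\mathbb E\varepsilon_j\Big)^{-1}.$$
The right side is, up to normalization, the effective error in equation 10 of Anonymous (2027).

The gap can be unbounded. Take $\ell=\frac12(w-y)^2$ and $K$ equally likely regions with the same label distribution. Let teacher $j$ be exact on region $j$ and abstain elsewhere. On region $j$, the labeled term of CM-PP is $(1-\lambda_j)(w-y)$. Its variance is therefore at least $(1-1/K)^2\sigma^2/n$ for all feasible weights, whereas $V_{\rm loc}=\sigma^2/N$.

CM-PP can still be better when only a global covariance bound is useful. Mixing the two estimators by Lemma B.1 preserves unbiasedness and keeps $\sum_t\|g_t\|^2$ within $18G^2\log2$ of the smaller of their two sums.

## 6 THE LIMITS OF EFFICIENT AGGREGATION

Our lower bounds use i.i.d. *scalar instances*. Labels and teacher outputs lie in $[-\frac12,\frac12]$, and $e_j=y-f_j(x)$. Up to sign, these are the gradient errors of $\frac12(w-y)^2$. The learner knows the teachers, the confidence functions and the input distribution. It may predict any real number $\hat y_t$, and $r_t=y_t-\hat y_t$.

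**Label cost.** For constant $\alpha$, the additive term in (2) is necessary up to logarithms.

**Proposition 6.1.** *Let $K=s2^b$ for an integer $b\ge1$, and let $T\ge sb$. For every learner there is a scalar instance with a routing envelope on $s$ teachers such that $v(c(x))=0$ always, but $\mathbb E\sum_tr_t^2\ge\frac1{32}s\log_2(K/s)$.*

**Computational cost.** We assume that Goldreich's (2000) generator is secure at every polynomial stretch. Daniely & Vardi (2021) use the version with advantage $1/3$ in place of $o(1)$.

**Assumption 6.2 (Local pseudorandom generators).** For every integer $a>1$ there are $D$ and $\chi:\{0,1\}^D\to\{\pm1\}$ with the following property. Let $z\in\{0,1\}^p$ be uniform. Let $\xi_1,\dots,\xi_{p^a}$ be independent uniform $D$-tuples of distinct elements of $[p]$. Every randomized polynomial-time algorithm has advantage $o(1)$ in distinguishing the pairs $(\xi_i,\chi(z_{\xi_i}))$ from pairs with independent uniform signs.

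**Theorem 6.3 (The exponent $2/3$ is computational).**

*(a) A computationally unrestricted learner has $\mathrm{Reg}_T=O(\sqrt{KT\log(m+1)})$ under every routing envelope.*

*(b) Under Assumption 6.2, for all constants $C,\delta>0$, no learner running in time $\mathrm{poly}(K,m,T)$ has $\mathrm{Reg}_T\le(K\log(mT))^C\,T^{2/3-\delta}$ on all scalar instances with a routing envelope.*

The proof makes a hard instance satisfy an envelope by changing its label noise too slightly to detect. It then places about $T^{1/3}$ independent copies at different confidence levels.

**Covariance envelopes.** Take binary confidences, and let $S(c)$ be the set of confident teachers. A *local covariance envelope* is a matrix $\bar\Sigma\succeq0$ with $Q_t(u)\le u^\top\bar\Sigma u$ for all $u$ supported on $S(c_t)$. This is the local form of Assumption 3.8 of Anonymous (2027). Its value is the minimum of $\lambda^\top\bar\Sigma\lambda$ over probability vectors on $S(c)$.

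If all teachers are always confident, global weights attain this value. If $\bar\Sigma$ is diagonal and positive definite, Theorem 4.2 applies. The general case behaves differently.

**Theorem 6.4 (Hardness of local covariance awareness).** *Under Assumption 6.2, for every integer $a\ge1$ there are a constant $R$ and, for infinitely many $K$, a distribution over scalar instances with binary confidences such that:*

1. *Each instance has a local covariance envelope with entries bounded by $R$ and value $0$ at every input.*
2. *The teachers, confidence functions, input distribution and off-diagonal entries of $\bar\Sigma$ are the same in all instances.*
3. *An unrestricted learner has $\sum_tr_t^2=O(K)$ for every horizon.*
4. *Every polynomial-time algorithm that receives $K^a$ labeled examples and outputs a circuit $h$ has $\mathbb E\,\mathrm{Var}(y-h(x))\ge\frac1{16}-o(1)$, although $\mathrm{Var}(y)\le\frac1{16}$.*

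Only the $K$ diagonal entries are unknown here. Even so, no efficiently learned correction removes a constant fraction of the labeled variance.

The constant $R$ must grow with $a$. Averaging $k$ teachers drawn from the optimal $\lambda$ gives expected envelope value at most $v+R/k$. Treat each of the $K^k$ committees as a teacher that is confident when all its members are. Theorem 4.2 then reaches $v+\epsilon$ with $K^{O(R/\epsilon)}$ labels and time, for $R\ge1$.

## 7 CONCLUSIONS AND FUTURE WORK

Ordinal confidence suffices to learn local teacher weights efficiently when the error bound separates across teachers. Under Assumption 6.2, the regret exponent for routing cannot be improved in polynomial time, and known off-diagonal terms can make any progress infeasible.

Our guarantees hold in expectation and compete with the envelope's value, which can exceed the oracle's actual error. We do not know whether the factor $2$ for general separable envelopes is necessary. Theorem 6.4 uses negative off-diagonal entries and slack in the envelope, so entrywise nonnegative envelopes and nearly tight ones remain open. We have not evaluated L-PP experimentally.

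## A THEORETICAL ANALYSIS OF LOCAL AGGREGATION

### A.1 Proof of Lemma 4.1

Fix $t$ and $\nu$, and suppress the confidence arguments. All sums run over $\mathcal S$. Put
$$A=|a|,\qquad X=\nu(1-A)+Q_t(a)/A.$$
We must show $X\le\rho v$. Let $v^\circ$ be the value before capping. If $A\le1$, then $Q_t(a)\le A^2$ gives $X\le1$. It therefore suffices to prove that $X\le\rho v^\circ$ always, and that $X\le\nu$ when $A>1$.

**Routing.** Take $a_j=\mathbf 1\{\varepsilon_j\le\nu\}$. If $A=0$, then $X=\nu<v^\circ$. Otherwise $Q_t(a)/A=A\,Q_t(a/A)\le\sum_ja_j\varepsilon_j$, so
$$X\le\nu+\sum_ja_j(\varepsilon_j-\nu)\le\min_j\varepsilon_j=v^\circ\le\nu .$$

**Pooling.** The envelope is homogeneous, so it holds for all $u\ge0$ on $\mathcal S$. If $\nu\le\varepsilon_0$, take $a=0$, which gives $X=\nu\le v^\circ$. Otherwise put
$$\mu=\nu-\varepsilon_0,\qquad\Lambda=\sum_j1/\varepsilon_j,\qquad a_j=\min(1,\mu/\varepsilon_j).$$
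The case $\Lambda=0$ has $A=0$ and $v^\circ=\infty$. For $\Lambda>0$,
$$X\le\varepsilon_0+\mu(1-A)+\frac1A\sum_j\varepsilon_ja_j^2\le\varepsilon_0+\mu(2-A).\tag{4}$$
This is at most $\nu$ when $A>1$. There are three cases.

- If $A\ge2$, then $X\le\varepsilon_0$.
- If every $\varepsilon_j\ge\mu$, then $A=\mu\Lambda$, and $\mu(2-\mu\Lambda)\le1/\Lambda$.
- Otherwise exactly one teacher has $\varepsilon_j=\mu x$ with $x<1$. Write $A=1+b$ with $0\le b<1$. Then $\sum_j\varepsilon_ja_j^2=\mu(x+b)$ and $\mu\Lambda=1/x+b$. The first inequality in (4) gives
$$X-\varepsilon_0\le\mu\,\frac{x-b^2}{1+b}\le\frac{\mu x}{1+bx}=\frac1\Lambda .$$

**Separable.** Let $a_j$ be the largest maximizer of $\nu u-\Phi_j(c,u)$ over $u\in[0,1]$. To check monotonicity, let $c'>c$ and suppose the corresponding maximizers satisfy $a_j'<a_j$. Then
$$\nu(a_j-a_j')\ge\Phi_j(c,a_j)-\Phi_j(c,a_j')\ge\Phi_j(c',a_j)-\Phi_j(c',a_j').$$
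So $a_j$ is also a maximizer at $c'$, a contradiction.

Write $\Phi=\sum_j\Phi_j(a_j)$ and $Y=\Phi+\nu(1-A)$. Comparing $a$ with $0$ gives $\Phi\le\nu A$, hence $Y\le\nu$. Comparing $a$ with the optimal probability vector gives $Y\le v^\circ$.

If $A\ge1$, convexity and $\Phi_j(0)=0$ give $Q_t(a)/A\le A\sum_j\Phi_j(a_j/A)\le\Phi$, so $X\le Y$. If $A=0$, then $X=Y$. If $0<A<1$, then
$$X\le Y+(1-A)\Phi/A\le Y+\nu(1-A)\le2Y.\qquad\square$$

### A.2 Proof of Theorem 4.2

Each $\pi_j^k$ follows exponential weights with rate $\gamma$ on the losses $L_t(\tau)=2q_k\psi_j^k\mathbf 1\{\tau\le c_{t,j}\}$. Expanding the score,
$$\psi_j^k=2\langle r_t,e_{t,j}\rangle-\|r_t\|^2-\nu_k .$$
When $q_k>0$, we have $|\psi_j^k|\le3\|r_t\|+\bar\nu_t\le4$. Hence $\gamma|L_t|\le1$. The usual potential argument, with $e^{-x}\le1-x+x^2$ for $|x|\le1$, gives for every distribution $\pi^*$
$$\sum_t\langle\pi_t-\pi^*,L_t\rangle\le\frac1\gamma\sum_\tau\pi^*(\tau)\log\frac1{\pi_1(\tau)}+\gamma\sum_t\langle\pi_t,L_t^2\rangle.\tag{5}$$

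Let $\omega=(1+\gamma)(1+8\gamma)\le2$. For the pair $(j,k)$, choose $\pi^*$ with $\pi^*(\tau\le c)=\omega\,a_j(c,\nu_k)/2$ and the remaining mass at $\infty$. This is a distribution by Lemma 4.1. We sum (5) over all $j$ and $k\ge1$, and bound its four terms.

**Prior.** A teacher in $\mathcal S$ contributes at most $\log(Km)/\gamma$ per price. Any other teacher has $\pi^*(\infty)=1$ and contributes $-\log(1-1/K)/\gamma\le2/(K\gamma)$. The total is at most $H/\gamma$, where $H=J(s\log(Km)+2)$.

**Second moment.** We have $\sum_{k,j}q_k\hat a_j^k\le1$. Also $(\psi_j^k)^2\le12\|r_t\|^2+4\bar\nu_t$ when $q_k>0$. So round $t$ contributes
$$2\gamma\sum_{k,j}q_k^2\hat a_j^k(\psi_j^k)^2\le24\gamma\|r_t\|^2+8\gamma\bar\nu_t .$$

**Learner.** We claim that
$$\sum_{k,j}q_k\hat a_j^k\psi_j^k\ge\|r_t\|^2-\bar\nu_t .$$
When $|\hat a^J|\ge1$, this follows from $\sum_kq_k\hat a^k=\lambda_t$ and the identity $\sum_j\lambda_{t,j}(2\langle r_t,e_{t,j}\rangle-\|r_t\|^2)=\|r_t\|^2$. Otherwise $\psi_j^J\le\|e_{t,j}\|^2-1\le0$ and $\hat a^J\le\lambda_t$. The left side is then at least $\sum_j\lambda_{t,j}\psi_j^J=\|r_t\|^2-1$.

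**Comparator.** For every $a\ge0$, completing the square gives
$$\sum_ja_j\psi_j^k\le\frac{\|\sum_ja_je_{t,j}\|^2}{|a|}-\nu_k|a| .$$
Both $q$ and $\bar\nu_t$ are determined by the past and $c_t$. By Lemma 4.1, the comparator's loss in round $t$ has conditional expectation at most
$$\omega\sum_{k\ge1}q_k\big(\rho v(c_t)-\nu_k\big)\le\omega\Big(\rho v(c_t)-\frac{\bar\nu_t}{1+\gamma}+\frac1T\Big).$$
Here we used $\nu_k\ge\bar\nu_t/(1+\gamma)$ whenever $q_k>0$, together with $\nu_0\le1/T$.

Take expectations in (5) and combine the four bounds. Since $\omega/(1+\gamma)=1+8\gamma$, all terms in $\bar\nu_t$ cancel:
$$(1-24\gamma)\,\mathbb E\sum_t\|r_t\|^2\le\omega\rho\,\mathbb E\sum_tv(c_t)+2+H/\gamma .$$
Finally, $\omega/(1-24\gamma)\le1+100\gamma=1+\alpha$ and $J=O(\log T/\alpha)$. $\square$

### A.3 Proof of Theorem 5.2

Condition on everything before the $i$th summand of $g_t$. Then $w_t$ and $h^{t,i}$ are fixed, so the summand has mean $\nabla\mathcal L(w_t)$. Let $R_{t,i}$ be the conditional mean of $\|\nabla\ell-h^{t,i}\|^2$. Since $\mathrm{Var}(h^{t,i})\le2\sigma^2+2R_{t,i}$, the summand has conditional variance at most $3R_{t,i}+2\sigma^2n/N$.

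The centered summands are martingale differences. Theorem 4.2 therefore gives
$$W:=\sum_t\mathbb E\|g_t-\nabla\mathcal L(w_t)\|^2\le12\,TV_{\rm loc}+O\!\left(\frac{G^2s\log(Km)\log(nT)}{n^2}\right).$$

For a $\beta$-smooth, $M$-bounded objective and our step size, the AdaGrad-Norm inequality (Dorfman et al., 2024, Lemma G.3) states
$$\sum_t\langle\nabla\mathcal L(w_t),g_t\rangle\le\sqrt{8M\beta\sum_t\|g_t\|^2}.$$
Let $S=\sum_t\mathbb E\|\nabla\mathcal L(w_t)\|^2$. Unbiasedness and Jensen's inequality give $S\le\sqrt{8M\beta(S+W)}$. Hence $S\le8M\beta+\sqrt{8M\beta W}$. Divide by $T$. $\square$

## B LOWER BOUNDS AND UNRESTRICTED LEARNERS

**Lemma B.1** (Cesa-Bianchi & Lugosi, 2006, Proposition 3.1). *Given $E$ sequences of vectors in the unit ball, exponential weights with rate $1/2$ produces convex combinations whose total squared norm exceeds that of the best sequence by at most $2\log E$.*

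The cited result applies because $r\mapsto\exp(-\|r\|^2/2)$ is concave on the unit ball.

### B.1 Proof of Proposition 6.1

Divide the teachers into $s$ groups of size $2^b$, and hide one uniformly chosen teacher in each group. An input consists of a uniform group and independent uniform outputs $\pm\frac12$ for all teachers. Exactly the teachers in that group are confident. The label is the output of its hidden teacher. The hidden teachers satisfy a routing envelope of value $0$.

After $i$ visits to a group, the posterior is uniform on the teachers that have always been right. Each of the other $2^b-1$ teachers survives independently with probability $2^{-i}$. For $i<b$, at least one survives with probability at least $1-1/e>1/2$. With $k\ge2$ survivors in total, the Bayes squared error on the next visit is $\frac14(1-1/k)\ge\frac18$.

Each of the first $b$ visits thus costs at least $1/16$ in expectation. The number of visits to a group is binomial with mean at least $b$, so it is at least $b$ with probability at least $1/2$. The total cost, averaged over the hidden teachers, is at least $sb/32$. $\square$

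### B.2 Proof of Theorem 6.3

**Part (a).** Set $\varepsilon_j=1$ outside $\mathcal S$, and round every $\varepsilon_j$ up to $\{1/I,2/I,\dots,1\}$. Routing to the smallest rounded value has conditional error at most $v(c_t)+1/I$. There are at most $(m+1)^{KI}$ tuples of nonincreasing rounded functions. Lemma B.1 gives
$$\mathrm{Reg}_T\le T/I+2KI\log(m+1).$$
Take $I=\lceil\sqrt{T/(K\log(m+1))}\rceil$ if $T\ge K\log(m+1)$. Otherwise use $\mathrm{Reg}_T\le T$.

**Part (b): construction.** We may assume $\delta<1/3$. Fix an integer $a>2(C+1)/\delta$, and take $D,\chi$ from Assumption 6.2. Negating $\chi$ if necessary, assume $\chi(0,\dots,0)=1$. For large $p$, set
$$K=p+1,\quad T=p^a,\quad B=\lceil T^{1/6+\delta/4}\rceil^2,\quad m=B+1,\quad\theta=\frac1{8\sqrt B}.$$
Draw independent uniform seeds $z^1,\dots,z^B\in\{0,1\}^p$. An input is a uniform pair $x=(b,\xi)$, with block $b\in[B]$ and $\xi$ a $D$-tuple of distinct indices. Define
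$$F=\chi(z^b_\xi),\qquad Z=\mathbf 1\{z^b_\xi=0\},\qquad\mu_b=\tfrac18-4\theta^2b,\qquad\mu=\mu_b+4\theta^2Z .$$
The label has law
$$\Pr(y=\pm\tfrac12\mid x)=2\mu\pm\theta F,\qquad\Pr(y=0\mid x)=1-4\mu .$$
Since $\mu\in[\frac1{16},\frac18]$, these probabilities are at least $1/16$ for large $p$. The label has conditional mean $\theta F$ and conditional second moment $\mu$.

Teacher $j\le p$ outputs $0$. Its confidence is $b+1$ if $j\in\xi$, and $1$ otherwise. Teacher $K$ outputs $\theta$ with confidence $b+1$.

**The envelope.** Set $\varepsilon_j(1)=1$ for all $j$, and
$$\varepsilon_j(b+1)=\mu_b+4\theta^2(1-z^b_j)\quad(j\le p),\qquad\varepsilon_K(b+1)=\mu_b+3\theta^2 .$$
These values lie in $[\mu_b,\mu_{b-1}]$, so every $\varepsilon_j$ is nonincreasing.

A teacher $j\in\xi$ has conditional error $\mu$. This is at most $\varepsilon_j(b+1)$, because $z_j^b=1$ forces $Z=0$. Teacher $K$ has conditional error $\mu-2\theta^2F+\theta^2$. This is at most $\mu_b+3\theta^2$, because $Z=1$ forces $F=1$. So the routing envelope holds, and its value is $v=\mu-\theta^2Z$.

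**Regret.** Let $u_t$ be $\hat y_t/\theta$ clipped to $[-1,1]$. The learner's conditional error is at least $\mu-\theta^2+\theta^2(F_t-u_t)^2$. Average over the seeds and a uniform round $t$, and use $\mathbb EZ=2^{-D}$:
$$\mathbb E\,\mathrm{Reg}_T\ge T\theta^2\big(\mathbb E(F_t-u_t)^2-1+2^{-D}\big).\tag{6}$$

We claim that $\mathbb E(F_t-u_t)^2\ge1-o(1)$. Consider the following distinguisher, which receives $T$ challenge pairs.

1. Choose $t$ and a block $b^*$ uniformly, and draw seeds for the other blocks.
2. Simulate rounds $1,\dots,t-1$. Whenever block $b^*$ occurs, take $(\xi,F)$ from a fresh challenge pair and draw the label with $\mu_{b^*}$ in place of $\mu$.
3. In round $t$, use block $b^*$ and another fresh pair. Accept with probability $(F_t-u_t)^2/4$.

If the challenge signs are uniform, $F_t$ is independent of $u_t$. The acceptance probability is then at least $1/4$.

If the signs come from the generator, the simulation differs from the true process only by omitting $4\theta^2Z$ on block $b^*$. This changes each label probability by $O(\theta^2)$, so each affected label contributes $O(\theta^4)$ to the KL divergence. At most $T/B$ labels are affected in expectation. The total divergence is $O(T/B^3)=o(1)$. By Pinsker's inequality, the acceptance probability is $\frac14\mathbb E(F_t-u_t)^2+o(1)$. Assumption 6.2 now proves the claim.

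By (6), some choice of seeds has $\mathrm{Reg}_T=\Omega(T/B)=\Omega(T^{2/3-\delta/2})$. Since $T^{\delta/2}\ge p^{C+1}$, this exceeds the proposed bound for large $p$. $\square$

### B.3 Proof of Theorem 6.4

**Construction.** Take $D,\chi$ from Assumption 6.2 with exponent $a+1$, and draw a uniform seed $z\in\{0,1\}^p$. The input is a uniform $D$-tuple $\xi$ of distinct indices. The label is $y=F/4$, where $F=\chi(z_\xi)$.

Form a graph whose internal nodes are the binary strings of length less than $D$, with root $\varnothing$. It has two terminals, $+1$ and $-1$. Identify each string of length $D$ with the terminal given by $\chi$. Write $\mathbf 1_o$ for the coordinate vector of node $o$, and $|o|$ for the length of a string. There are two kinds of teachers.

- **Edge teachers** $j=(o,i,\kappa)$, for an internal node $o$, an index $i\in[p]$ and a bit $\kappa$. This teacher outputs $0$ and is confident exactly when the $(|o|+1)$th entry of $\xi$ is $i$. Its vector is $b_j=\mathbf 1_o-\mathbf 1_{o\kappa}$. Call it *genuine* if $z_i=\kappa$, and *spurious* otherwise.
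- **Return teachers** $\varsigma\in\{\pm1\}$. This teacher outputs $\varsigma/2$ and is always confident. Its vector is $b_\varsigma=(\mathbf 1_\varsigma-\mathbf 1_\varnothing)/D$.

Thus $K=2p(2^D-1)+2$. With $R_0=10D^22^D$, define
$$\bar\Sigma_{jk}=R_0\big(\langle b_j,b_k\rangle+\mathbf 1\{j=k\text{ is spurious}\}\big).$$
This matrix is positive semidefinite, its entries are bounded by $R=3R_0$, and only its diagonal depends on $z$. This proves item 2.

**The envelope.** Fix $\xi$. Every internal node $o$ has exactly one confident genuine outgoing edge. Following these edges leads to a terminal $\varsigma(o)$ in $D-|o|$ steps, and $\varsigma(\varnothing)=F$. Define a potential on the nodes by
$$\zeta(\varsigma)=D(y-\varsigma/2),\qquad\zeta(o)=\zeta(\varsigma(o))+(D-|o|)\,y .$$
Then $|\zeta|\le D$ at every node, and $\zeta(\varnothing)=D(2y-F/2)=0$. It follows that $e_j=\langle b_j,\zeta\rangle$ for every confident genuine edge and for both return teachers.

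For each of the $2^D-1$ confident spurious edges, write $e_j=\langle b_j,\zeta\rangle+d_j$, where $|d_j|\le3D$. Then
$$\|\zeta\|^2+\sum_jd_j^2\le(2^D+1)D^2+9(2^D-1)D^2\le R_0.$$
By Cauchy–Schwarz, every $u$ supported on the confident teachers satisfies
$$\Big(\sum_ju_je_j\Big)^2\le R_0\Big(\Big\|\sum_ju_jb_j\Big\|^2+\sum_{j\text{ spurious}}u_j^2\Big)=u^\top\bar\Sigma u .$$

Now put weight $1/(2D)$ on each edge of the genuine path from $\varnothing$ to $F$, and weight $1/2$ on return teacher $F$. The vectors telescope around this cycle, so $\sum_j\lambda_jb_j=0$. Hence $\lambda^\top\bar\Sigma\lambda=0$, which proves item 1.

**Unrestricted learning.** Apply Lemma B.1 to the $2^p$ predictors indexed by the seeds. The total error is at most $2p\log2=O(K)$, which proves item 3.

**Hardness.** For large $p$ we have $K^a+2\le p^{a+1}$. Given challenge pairs, divide their signs by $4$ and run the algorithm on $K^a$ of them to obtain $h$. Take two more pairs $(\xi,y)$ and $(\xi',y')$. Let $\Delta$ be $h(\xi)-h(\xi')$ clipped to $[-\frac12,\frac12]$. Accept with probability $\frac12(y-y'-\Delta)^2$.

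With uniform signs, $y-y'$ is centered and independent of $\Delta$, so the acceptance probability is at least $1/16$. With generator signs, clipping can only reduce the square, so the acceptance probability is at most $\mathbb E\,\mathrm{Var}(y-h(\xi))$. By Assumption 6.2 the two probabilities differ by $o(1)$. This proves item 4. $\square$
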